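# Lower bounds on the bandwidth needed to approximate the pseudospectra of band-dominated operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The window method of Lindner and Schmidt replaces a band-dominated operator on $\ell^2(\mathbb Z)$ by a band operator and treats the result as block-tridiagonal. Its cost grows with the block size. We ask how small the blocks can be made if the operator may be exchanged for any other one that has the same $\varepsilon$-pseudospectra, for all $\varepsilon$ simultaneously, up to a shift $\eta$ of the level. For every $d\ge2$ we construct a matrix of bandwidth $d$ for which, once $\eta$ is small enough, blocks of size $d-1$ cannot do this. For every $b$ we give a matrix of norm at most one and bandwidth $O(b)$ for which block size $b$ forces $\eta\ge cb^{-3}$. A single compact operator shows the same for all $b\ge2$, up to logarithmic factors. As a complement, for every operator of norm at most one and every $d\ge2$ there exists an operator of bandwidth at most $d$ with $\eta=O((\log d/d)^{1/3})$. The gap between the two exponents remains open.

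*Keywords:* pseudospectrum, band-dominated operator, bandwidth, lower norm, idempotent

## 1 Introduction, Notations, and Main Results

**Bands and blocks.** All operators in this paper are bounded. An operator on $\ell^2:=\ell^2(\mathbb Z)$ has *bandwidth* at most $d$ if its matrix entries $a_{ij}$ vanish for $|i-j|>d$. Norm limits of band operators are called *band-dominated*. We write $\mathrm{BT}_b$ for the set of operators on $\ell^2$ that are block-tridiagonal with $b\times b$ blocks. It contains every operator of bandwidth at most $b$. A finite square matrix $A$ is identified with $\operatorname{diag}(\dots,A,A,\dots)$ where convenient. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Pseudospectra.** Let $\nu(A):=\inf_{\|x\|=1}\|Ax\|$ be the lower norm, and put
$$\mu_A(z):=\|(A-z)^{-1}\|^{-1},\qquad \operatorname{spec}_\varepsilon A:=\{z\in\mathbb C:\mu_A(z)<\varepsilon\},$$
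with $\mu_A=0$ on the spectrum. Off the spectrum, $\mu_A(z)=\nu(A-z)$. The function $\mu_A$ is 1-Lipschitz, and for a direct sum it is the infimum of the functions of the summands. We compare two operators by
$$\Delta(A,B):=\sup_{z\in\mathbb C}|\mu_A(z)-\mu_B(z)|\ \le\ \|A-B\|.$$
The left-hand side also makes sense for operators on different spaces. If $\Delta(A,B)\le\eta$, then
$$\operatorname{spec}_{\varepsilon-\eta}B\subset\operatorname{spec}_\varepsilon A\subset\operatorname{spec}_{\varepsilon+\eta}B\qquad\text{for all }\varepsilon>\eta.\tag{1}$$
Conversely, (1) implies $\Delta(A,B)\le2\eta$.

**The two reductions.** Lindner and Schmidt [12] prepare a band-dominated operator $A$ in two steps.

$(i)$ They pass to a band operator $B$ with $\|A-B\|\le\eta$, which gives (1).

$(ii)$ They view $B$, of bandwidth $d$, as an element of $\mathrm{BT}_b$ with $b\ge d$.

They then use the following result of Chandler-Wilde, Chonchaiya and Lindner [4, §5]. If $T\in\mathrm{BT}_b$ has blocks $T_{kl}$, and $J$ runs through all unions of $L$ consecutive blocks, then
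$$\inf_J\nu(T|_{\ell^2(J)})\le\nu(T)+2\Big(\sup_l\|T_{l+1,l}\|+\sup_l\|T_{l-1,l}\|\Big)\sin\frac{\pi}{2L+2}.\tag{2}$$
With $b=d$, their recycled Givens rotations cost $O(Ld^2)$ per window. A smaller bandwidth would therefore pay off directly.

They also observe that no shift-preserving simplification of their rectangular windows seems to be available. We ask the corresponding question for the operator itself. Only (1) is needed from the reductions, so $B$ need not be close to $A$, or similar to it. The best that any replacement of $(i)$ and $(ii)$ can achieve with block size $b$ is measured by
$$E_b(A):=\inf\{\Delta(A,B):B\in\mathrm{BT}_b\}.$$

**Main results.** In the worst case, the block size in step $(ii)$ cannot be lowered even by one.

**Theorem 1.1.** *For every $d\ge2$ there is a matrix $A$ of size $4d^3+3$ and bandwidth $d$ with $E_{d-1}(A)>0$.*

For example, there is a pentadiagonal matrix whose pseudospectra are not those of any tridiagonal matrix, finite or infinite. They are not a limit of such, with respect to $\Delta$, either.

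The next theorem is quantitative and limits every conceivable version of step $(i)$.

**Theorem 1.2.** *(a) For every $b\ge1$ there is a matrix $A$ with $\|A\|\le1$, size at most $Cb^2$ and bandwidth at most $Cb$, such that $E_b(A)\ge cb^{-3}$.*

*(b) There is a compact, hence band-dominated, operator $A$ on $\ell^2$ with $E_b(A)\ge cb^{-3}(\log b)^{-8}$ for all $b\ge2$.*

Finally, a polynomial rate is the right kind of answer.

**Theorem 1.3.** *For every Hilbert space operator $A$ and every $d\ge2$ there is an operator $B$ on $\ell^2$ of bandwidth at most $d$ with $\Delta(A,B)\le C\|A\|(\log d/d)^{1/3}$.*

**Existing results.** The window method has been extended to other index sets [5, 10]. Those papers, like [4, 12], bound the error made by cutting a given operator into patches.

Obstructions to a band form under *unitary equivalence* go back to Longstaff [13] and Fong and Wu [8]. Elsner and Ikramov [6] gave band forms for normal matrices, and Lemma 2.3 below is a variant of their construction. Such obstructions do not settle our question, because pseudospectra are far from determining a matrix [9, 15]. For instance, every normal operator has the pseudospectra of a diagonal one.

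Pal and Yakubovich [14, Theorem 3.8] proved, without a rate, that every Hilbert space operator is a $\Delta$-limit of finite matrices. The proof of Theorem 1.3 borrows their idea of adjoining a normal operator. We know of no earlier lower bound on $E_b(A)$ for general $b$.

**What is new here?** Pseudospectra determine the condition numbers of simple eigenvalues, and these obey an inequality of Fiedler [7]. We show that in the equality case the pseudospectra force an approximate copy of the matrix into every competitor. Counting the dimensions spanned by words in $A$ and $A^*$ then gives Theorem 1.1. For Theorem 1.2 we prove a local form of Fiedler's inequality, in which a window of (2) feels only about as many eigenvalues as it has columns.

The lower bounds concern all levels $\varepsilon$ together, not a single pseudospectrum. They restrict reductions to band form, and they are not bounds on the running time of arbitrary algorithms. The positive number in Theorem 1.1 is not explicit, and Theorem 1.3 is an existence statement.

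**Contents of the paper.** Section 2 collects the tools. Section 3 treats step $(ii)$ and proves Theorem 1.1. Section 4 treats step $(i)$, with the main lower estimate and the proof of Theorem 1.3. In Section 5 we apply the lower estimate to obtain Theorem 1.2.

## 2 From pseudospectra to idempotents

For an idempotent $Q$ on a Hilbert space, put $\gamma(Q):=\max(\|Q\|-1,0)$. For rank-one idempotents that sum to the identity, part (c) below together with (b) is Fiedler's inequality [7].

**Lemma 2.1.** *(a) $Q+Q^*\ge-\gamma(Q)I$, and the constant is optimal unless $Q=I$.*

*(b) $\gamma(I-Q)=\gamma(Q)$.*

*(c) If finitely many idempotents $Q_a$ annihilate each other, then $\gamma(\sum Q_a)\le\sum\gamma(Q_a)$.*

**Proof.** Parts (a) and (b) are clear for $Q=0$ and $Q=I$. Otherwise write $Q=\begin{pmatrix}I&Z\\0&0\end{pmatrix}$ with respect to its range and the orthogonal complement. Both $Q$ and $I-Q$ have norm $(1+\|Z\|^2)^{1/2}$. The quadratic form of $Q+Q^*-I$ is $\|x\|^2-\|y\|^2+2\operatorname{Re}\langle Zy,x\rangle$, and its infimum on the unit sphere is $-(1+\|Z\|^2)^{1/2}$. This proves (a) and (b). Part (c) is trivial if the sum is $I$, and otherwise follows by adding the inequalities in (a). ∎

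**Lemma 2.2.** *Let $A=SDS^{-1}$ with $\|S\|\|S^{-1}\|\le\kappa$, where $D$ is diagonal and its entries $\lambda_0,\dots,\lambda_n$ have mutual distances at least $h$. Let $0<\eta<h/(4\kappa)$. Suppose that $|\mu_T-\mu_A|\le\eta$ on a set $\Omega$ containing the discs $|z-\lambda_a|\le h/2$.*

*Then every point of $\Omega\cap\operatorname{spec}T$ is within $\kappa\eta$ of some $\lambda_a$. The corresponding Riesz idempotents $P_a$ of $T$ satisfy*
$$\|P_a\|\le2\kappa,\qquad\|(T-\lambda_a)P_a\|\le4\kappa^2\eta.$$

**Proof.** We have $\mu_A(z)\ge\operatorname{dist}(z,\operatorname{spec}A)/\kappa$. This gives the first claim, and also $\mu_T\ge\eta$ on the circle $|z-\lambda_a|=2\kappa\eta$. Estimate the Cauchy integrals over this circle. ∎

Similarly, $\Delta(A,B)\le\eta$ gives $\mu_B(z)\ge|z|-\|A\|-\eta$. Integrating $z(z-B)^{-1}$ over $|z|=2(\|A\|+\eta)$ yields
$$\|B\|\le4(\|A\|+\eta).\tag{3}$$

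**Lemma 2.3.** *Let $D=X+iY$ be normal with finite spectrum, where $X,Y$ are selfadjoint and $Y$ has at most $m$ distinct eigenvalues. Let $V_0\ne\{0\}$ be a finite-dimensional space containing the ranges of $F$ and $F^*$. Then $V:=\sum_{i,j\ge0}X^iY^jV_0$ is finite-dimensional and reduces $D+F$. In a suitable orthonormal basis, $(D+F)|_V$ has bandwidth less than $2m\dim V_0$.*

**Proof.** The space $V$ is finite-dimensional since $X,Y$ commute and have finite spectra. Put $V_k:=\sum_{i+j\le k}X^iY^jV_0$. Both $D+F$ and its adjoint map $V_k$ into $V_{k+1}$, so $D+F$ is block-tridiagonal with respect to the spaces $V_k\ominus V_{k-1}$. Only exponents $j<m$ are needed, so these spaces have dimension at most $m\dim V_0$. ∎

## 3 Step $(ii)$: The block size cannot be lowered

### 3.1 From pseudospectra to the growth of words

In this subsection $A=\sum_{a=0}^n\lambda_aQ_a$ is a matrix of size $n+1$ with distinct eigenvalues $\lambda_a$ and spectral idempotents $Q_a$. We assume equality in Fiedler's inequality:
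$$\gamma_a:=\gamma(Q_a)>0\quad\text{for all }a,\qquad\gamma_0=\gamma_1+\dots+\gamma_n.\tag{4}$$

**Lemma 3.1.** *Assume (4), and let $T_k$ be operators on $\ell^2$ with $\Delta(A,T_k)\to0$. Then the $T_k$ are uniformly bounded, and there are maps $W_k:\mathbb C^{n+1}\to\ell^2$ with*
$$W_k^*W_k\to I,\qquad\|T_kW_k-W_kA\|\to0,\qquad\|T_k^*W_k-W_kA^*\|\to0.$$

**Proof.** Boundedness follows from (3). We drop the index $k$ and write $\approx$ when a difference tends to zero in norm.

Lemma 2.2 gives uniformly bounded idempotents $P_a$ with $\sum P_a=I$ and $TP_a\approx\lambda_aP_a$. For fixed $z\notin\operatorname{spec}A$ it follows that $(T-z)^{-1}\approx\sum_aP_a/(\lambda_a-z)$. Hence
$$\Big\|\sum_a\frac{P_a}{\lambda_a-z}\Big\|\ \longrightarrow\ \Big\|\sum_a\frac{Q_a}{\lambda_a-z}\Big\|.$$
Multiply by $|\lambda_a-z|$ for one fixed $a$ and let $z\to\lambda_a$. The other terms tend to zero uniformly in $k$, so $\gamma(P_a)\to\gamma_a$.

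By Lemma 2.1(a),(b) for $I-P_0$, there are unit vectors $x$ with $\langle(P_0+P_0^*)x,x\rangle\to2+\gamma_0$. Then (4) gives
$$\sum_{a\ge1}\big\langle(P_a+P_a^*+\gamma(P_a)I)x,x\big\rangle\to0.$$
Each operator in this sum is nonnegative and uniformly bounded, so its value at $x$ tends to zero. Put $\theta_a:=-\gamma_a$ for $a\ge1$ and $\theta_0:=2+\gamma_0$. We obtain
$$P_a^*x\approx\theta_ax-P_ax\qquad(0\le a\le n),\tag{5}$$
where the case $a=0$ follows by summation.

Let $s_a:=\langle P_ax,x\rangle$. By (5), $2\operatorname{Re}s_a\to\theta_a$ and
$$s_a=\langle P_ax,P_a^*x\rangle\approx\theta_as_a-\|P_ax\|^2.$$
Since $\theta_a\ne1$, the imaginary part of $s_a$ tends to zero. So $s_a\to\theta_a/2$.

The same argument for $A$ gives a unit vector $\xi$ with $Q_a^*\xi=\theta_a\xi-Q_a\xi$ and $\langle Q_a\xi,\xi\rangle=\theta_a/2\ne0$. Thus $(Q_a\xi)_a$ and $(Q_a^*\xi)_a$ are bases of eigenvectors of $A$ and $A^*$, respectively.

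Define $W$ by $WQ_a\xi:=P_ax$. Then $W\xi=x$, and (5) shows $WQ_a^*\xi\approx P_a^*x$. Testing on the two bases gives $TW\approx WA$ and $T^*W\approx WA^*$. Finally,
$$\langle WQ_a\xi,WQ_{a'}^*\xi\rangle\approx\langle P_{a'}P_ax,x\rangle\to\langle Q_a\xi,Q_{a'}^*\xi\rangle,$$
since the limit is $\theta_a/2$ for $a=a'$ and zero otherwise. Hence $W^*W\to I$. ∎

A *word* $w(A)$ of length $j\ge0$ is a product of $j$ factors, each equal to $A$ or $A^*$.

**Lemma 3.2.** *Assume (4) and $E_b(A)=0$. Let $y\in\mathbb C^{n+1}$ be a unit vector and $\ell\in\mathbb N$. Then there is a vector $p$ with $\langle p,y\rangle=1$ and $\|p\|^2\le n+2$ such that*
$$\dim\operatorname{span}\{w(A)p:\ w\text{ has length at most }\ell\}\le(2\ell+1)b.$$

**Proof.** Take $T_k\in\mathrm{BT}_b$ with $\Delta(A,T_k)\to0$, and take $W_k$ from Lemma 3.1. For each word of length at most $\ell$, the operator
$$R_w:=w(A)W_k^*-W_k^*w(T_k)$$
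tends to zero in norm. Its rank is at most $n+1$, so it also tends to zero in the Hilbert–Schmidt norm. Choose positive numbers $\tau_k\to0$ with $\sum_w\|R_w\|_{\rm HS}^2\le\tau_k^2$.

Let $(\delta_j)$ be the standard basis of $\ell^2$, and put $p_j:=W_k^*\delta_j$. Then $\sum_j\|p_j\|^2\to n+1$ and $\sum_j|\langle p_j,y\rangle|^2\to1$. So for large $k$ some index $j$ satisfies
$$\|p_j\|^2+\tau_k^{-1}\sum_w\|R_w\delta_j\|^2<(n+2)|\langle p_j,y\rangle|^2.$$
Put $p^{(k)}:=p_j/\langle p_j,y\rangle$.

The vectors $w(T_k)\delta_j$ are supported on $2\ell+1$ common blocks. Therefore all $w(A)p^{(k)}$ lie within $((n+2)\tau_k)^{1/2}$ of one subspace of dimension at most $(2\ell+1)b$. Let $p$ be a cluster point of $(p^{(k)})$. The claim follows because rank cannot increase in a limit. ∎

### 3.2 The example

Fix $d\ge2$, and put $\ell:=2d^2$ and $m:=d\ell+1$. We place $m$ points on each of two irreducible algebraic curves in the plane $z=x+iy$.

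The first curve is $y=x^{d-1}$, and
$$\Lambda_-:=\{s+is^{d-1}:s=-1,\dots,-m\}.$$
For $d\ge3$ the second curve is $y^{d-1}=x^d$, and
$$\Lambda_+:=\{s^{d-1}+is^d:s=1,\dots,m\}.$$
For $d=2$ we let $\Lambda_+$ consist of any $m$ nonzero points of the circle $|z-1|=1$. In both cases the degrees of the curves are $d-1$ and $d$. The sets $\Lambda_\pm$ lie in the open right and left half-planes. Put $\Lambda:=\Lambda_-\cup\Lambda_+$.

Let $D$ be multiplication by $z$ on $\ell^2(\Lambda\cup\{0\})$, a space of dimension $2m+1=4d^3+3$. Let $e$ be the unit vector at the point $0$. Let $g$ be the unit vector that equals $(2m)^{-1/2}$ on $\Lambda$ and vanishes at $0$. For $t>0$ define
$$K:=eg^*+ge^*,\qquad S:=\exp(tK),\qquad A_t:=SDS^{-1}.$$
Explicitly, $S^{\pm1}=I+(\cosh t-1)(ee^*+gg^*)\pm(\sinh t)K$. We abbreviate $\sigma:=\cosh 2t-1$.

**Proof of Theorem 1.1.** We show that $A_t$ has the required properties, in a suitable orthonormal basis, for all small $t>0$.

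**Step 1: $A_t$ satisfies (4).** The spectral idempotents are $Sff^*S^{-1}$, where $f$ runs through the standard unit vectors. Their norms are $\|Sf\|\|S^{-1}f\|$. Now $\|S^{\pm1}f\|^2=\langle S^{\pm2}f,f\rangle$ equals $1+\sigma$ for $f=e$, and $1+\sigma/(2m)$ for each of the other $2m$ vectors. So (4) holds with $\lambda_0=0$.

**Step 2: $A_t$ has bandwidth at most $d$.** Let $v_{-1},\dots,v_{-m}$ be the orthonormal basis of $\ell^2(\Lambda_-)$ obtained from $1,s,s^2,\dots$ by the Gram–Schmidt process. Multiplication by $s$ is tridiagonal in this basis, so $D$ has bandwidth at most $d-1$ there. Also $v_j\perp g$ for $j\le-2$.

On $\Lambda_+$ we use a basis $v_1,\dots,v_m$ that need not be orthogonal.

- For $d\ge3$, put $v_j:=s^{d-2+j}$.
- For $d=2$, write $z=1+\omega$ with $|\omega|=1$. Let $v_1,v_2,\dots$ be $z\omega^{-1},z,z\omega^{-2},z\omega,z\omega^{-3},z\omega^2,\dots$. Note that $v_1=\bar z$.

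These are bases by the Vandermonde determinant. In both cases, as functions on $\Lambda_+$,
$$\bar z\in\operatorname{span}(v_1,\dots,v_{d-1}),\qquad z\in\operatorname{span}(v_1,\dots,v_d),\qquad zv_j,\ \bar zv_j\in\operatorname{span}(v_i:1\le i\le j+d).\tag{6}$$

Put $u_j:=Sv_j$ for $j\ne0$ and $u_0:=e$. This is a basis, since $S^{-1}e$ is not orthogonal to $e$. Let $U_j:=\operatorname{span}(u_i:i\le j)$. By (6),
$$SD^*g\in U_{d-1},\qquad SDg\in U_d.$$

For $v\perp e$ we have $S^{-1}v=Sv-2(\sinh t)\langle v,g\rangle e$. Using $A_t^*=S^{-1}D^*S$ and $De=D^*e=0$, we find for $j\neq0$
$$A_tu_j=SDv_j,\qquad A_t^*u_j=Sq_j-2(\sinh t)\langle q_j,g\rangle e,\qquad q_j:=D^*v_j+\sigma\langle v_j,g\rangle D^*g.$$
For $j=0$ we find
$$A_tu_0=-(\sinh t)SDg,\qquad A_t^*u_0\in\operatorname{span}(SD^*g,e).$$

We claim that $A_tu_j$ and $A_t^*u_j$ lie in $U_{j+d}$ for every $j$. For $j\ge-1$ this follows from the formulas and (6), because $U_{j+d}$ contains $e$ and $SD^*g$. For $j\le-2$ we have $q_j=D^*v_j$. The coefficient $\langle q_j,g\rangle$ can then be nonzero only if $j+d-1\ge-1$, in which case $e\in U_{j+d}$. This proves the claim.

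Orthonormalising $u_{-m},\dots,u_m$ in this order gives a basis in which $A_t$ has bandwidth at most $d$.

**Step 3: Words grow too fast for block size $d-1$.** Suppose that $E_{d-1}(A_t)=0$ along a sequence $t\to0$. Apply Lemma 3.2 with $y=e$ and word length $\ell+2$. We get bounded vectors $p_t$ with $\langle p_t,e\rangle=1$ such that the vectors
$$t^{-1}A_t^i(A_t^*)^j(A_t^*A_t-A_tA_t^*)p_t,\qquad i+j\le\ell,\tag{7}$$
span at most $(2\ell+5)(d-1)$ dimensions. Passing to a subsequence, we may assume $p_t\to p$.

From $A_t=D+t(eg^*D-Dge^*)+O(t^2)$ we compute
$$t^{-1}(A_t^*A_t-A_tA_t^*)\to-2(D^*Dge^*+eg^*D^*D).$$
So the limits of the vectors (7), restricted to $\Lambda$, are the functions $-2z^i\bar z^j|z|^2g$. The factor $|z|^2g$ has no zeros on $\Lambda$. Hence the polynomials in $x,y$ of degree at most $\ell$ span at most $(2\ell+5)(d-1)$ dimensions on $\Lambda$.

On the other hand, $m>d\ell$. By Bézout's theorem, such a polynomial vanishes on $\Lambda$ only if it is divisible by the equations of both curves. Their product has degree $2d-1$. The dimension in question is therefore
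$$\binom{\ell+2}{2}-\binom{\ell-2d+3}{2}=(2d-1)(\ell-d+2)=(2\ell+5)(d-1)+3.$$
This is a contradiction. So $E_{d-1}(A_t)>0$ for all small $t>0$. In particular, the bandwidth in Step 2 is exactly $d$. ∎

## 4 Step $(i)$: Bandwidth versus accuracy

### 4.1 A lower bound

For $m\in\mathbb N$ put $h:=1/m$ and $n:=m^2$. Let $\lambda_1,\dots,\lambda_n$ be the grid points $4+(j+ik)h$ with $1\le j,k\le m$, and let $\lambda_0:=0$. With $D:=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and the unit vector $g:=(h,\dots,h)^T$, define
$$A^{(m)}:=\begin{pmatrix}D&Dg\\0&0\end{pmatrix}=S\begin{pmatrix}D&0\\0&0\end{pmatrix}S^{-1},\qquad S:=\begin{pmatrix}I&-g\\0&1\end{pmatrix}.$$
Here $\|S\|\|S^{-1}\|<3$ and $\|A^{(m)}\|\le\sqrt{52}<8$.

**Lemma 4.1.** *For $A=A^{(m)}$ we have*
$$\mu_A(\zeta)\le\frac{\zeta}{\sqrt2}\quad(0<\zeta<1),\qquad\qquad\mu_A(z)\ge\frac{h/3}{1+4h^2}\quad(|z-\lambda_a|=h/3,\ a\ge1).$$

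**Proof.** Let $R:=(A-z)^{-1}$. Its last column $q$ has the entries $h\lambda_j/(z(\lambda_j-z))$ and $-1/z$. For $z=\zeta$ we have $|\lambda_j-\zeta|\le|\lambda_j|$. Thus $\|q\|\ge\sqrt2/\zeta$, which is the first claim.

Now let $|z-\lambda_a|=r:=h/3$, and put $s:=(1+8h^2)/r^2$. We have
$$RR^*=\operatorname{diag}(|\lambda_1-z|^{-2},\dots,|\lambda_n-z|^{-2},0)+qq^*.$$
So $RR^*\le sI$ holds provided that
$$\sum_{j=1}^n\frac{|q_j|^2}{s-|\lambda_j-z|^{-2}}+\frac1{s|z|^2}\le1.$$
Since $|\lambda_j|^2\le26$ and $|z|\ge4$, we have $|q_j|^2\le2h^2|\lambda_j-z|^{-2}$. The term $j=a$ is therefore at most $1/4$. For $j\ne a$ we have $|\lambda_j-z|\ge2r$, so each of these terms is at most $2h^2/3$. The last term is at most $1/144$. The total is less than one, and $\|R\|\le\sqrt s\le(1+4h^2)/r$. ∎

The eigenvalue $0$ of $A^{(m)}$ has condition number $\sqrt2$, while each of the other $m^2$ eigenvalues has condition number $1+O(m^{-2})$. By Lemma 2.1, an operator with nearly the same pseudospectra must let a fixed fraction of the latter act on one vector. We show that small blocks do not allow this.

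**Proposition 4.2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $M\ge1$ and $bM\le c_0m$. Then every $T\in\mathrm{BT}_b$ with $\|T\|\le M$ satisfies*
$$\sup_{|z|\le100}|\mu_T(z)-\mu_{A^{(m)}}(z)|>c_0m^{-3}.$$

**Proof.** Let $\rho>0$ be a small absolute constant, and put $c_0:=\rho^4$. The constants $C$ below do not depend on $\rho,m,b,M$. Note that $h\le\rho^4$. We assume that the supremum is at most $\eta:=\rho h^3$ and derive a contradiction.

**Step 1: Idempotents.** Lemma 2.2, with $\kappa=3$, gives Riesz idempotents $P_0,\dots,P_n$ of $T$ with $\|(T-\lambda_a)P_a\|\le36\eta$. Their sum $P$ is the Riesz idempotent for the circle $|z|=100$. On this circle $\mu_T\ge91$, so $\gamma(P)\le0.1$.

For $a\ge1$, integration over $|z-\lambda_a|=h/3$ and Lemma 4.1 give
$$\|P_a\|\le\Big(\frac1{1+4h^2}-3\rho h^2\Big)^{-1}\le1+10h^2.$$
For $G\subset\{1,\dots,n\}$ write $P_G:=\sum_{a\in G}P_a$. By Lemma 2.1(c),
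$$\gamma(P_G)\le10|G|h^2\le10.\tag{8}$$
Consequently all subsums of $P_0,\dots,P_n$ have norm at most $C$. By convexity, and then by averaging over signs $t_a=\pm1$, we get
$$\Big\|\sum_at_aP_a\Big\|\le C\max_a|t_a|,\qquad\sum_a\|P_av\|^2+\sum_a\|P_a^*v\|^2\le C\|v\|^2.\tag{9}$$
The operator $T':=\sum_a\lambda_aP_a$ satisfies $\|TP-T'\|\le36(n+1)\eta\le C\rho h$.

**Step 2: A window on which $P_0$ is large.** Put $\zeta:=\sqrt\rho$ and $L:=\lceil mM/\rho\rceil$. Since $\mu_T(\zeta)\ge\zeta/3-\eta>0$, Lemma 4.1 gives
$$\nu(T-\zeta)=\mu_T(\zeta)\le\zeta/\sqrt2+\eta.$$
By (2), there is a unit vector $x$, supported on $L$ consecutive blocks, such that $u:=(T-\zeta)x$ satisfies
$$0<\|u\|\le\zeta/\sqrt2+C\rho.$$

We have $\mu_T\ge1/2$ on $|z|=2$, and
$$(T-\zeta)^{-1}(I-P_0)=\frac1{2\pi i}\oint_{|z|=2}\frac{(T-z)^{-1}}{z-\zeta}\,dz.$$
Hence $\|x-P_0x\|\le C\|u\|\le C\zeta$. From $P_0u=TP_0x-\zeta P_0x$ we now get $\|P_0u\|\ge\zeta-C\rho$. For small $\rho$, therefore,
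$$\|P_0u\|\ge1.3\,\|u\|.\tag{10}$$

**Step 3: A cut-off that nearly respects all eigenvalues.** The vector $u$ is supported on $L+2$ consecutive blocks. Let $\chi$ be multiplication by the function that is constant on blocks, equals $1$ on these $L+2$ blocks, and falls to $0$ in steps of $1/L$ on either side. Then
$$\chi u=u,\qquad\|\chi\|_{\rm HS}^2\le3Lb,\qquad\|[T,\chi]\|\le2M/L\le2\rho h.$$
Integrating $[(z-T)^{-1},\chi]=(z-T)^{-1}[T,\chi](z-T)^{-1}$ over $|z|=100$ gives $\|[P,\chi]\|\le C\rho$.

Put
$$X:=\sum_{a\ne a'}P_a\chi P_{a'},\qquad Y:=P[T',\chi]P=\sum_{a\ne a'}(\lambda_a-\lambda_{a'})P_a\chi P_{a'}.$$
Comparing $Y$ with $P[T,\chi]P$ shows that $\|Y\|\le C\rho h$.

To recover $X$ from $Y$ we use the method of Bhatia, Davis and McIntosh [3]; see also [2, §VII.2]. There is a function $f\in L^1(\mathbb C)$ with
$$\int f(s)e^{i\operatorname{Re}(\bar sw)}\,ds=\frac1w\qquad\text{for }|w|\ge1,$$
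where $ds$ is area measure. The operators $U(s):=\sum_ae^{i\operatorname{Re}(\bar s\lambda_a)/h}P_a$ are uniformly bounded by (9). Since $|\lambda_a-\lambda_{a'}|\ge h$ for $a\ne a'$,
$$hX=\int f(s)\,U(s)YU(-s)\,ds.$$
Thus $\|X\|\le C\rho$.

**Step 4: The window feels few eigenvalues.** Let
$$G:=\{a\ge1:\|P_a\chi P_a\|>\rho\},\qquad F:=\{1,\dots,n\}\setminus G.$$
Applying (9) to the columns of $\chi$, we find
$$\rho^2|G|\le C\sum_a\|P_a\chi\|_{\rm HS}^2\le CLb\le C\rho^3m^2.$$
So $\gamma(P_G)\le C\rho$ by (8). Lemma 2.1(b),(c) now give
$$\gamma(P_0+P_F)=\gamma\big((I-P)+P_G\big)\le0.1+C\rho.\tag{11}$$

It remains to remove $P_F$. We have
$$P_F\chi=P_FX+\sum_{a\in F}P_a\chi P_a+P_F[P,\chi](I-P).$$
The first and last terms have norm at most $C\rho$, by Step 3. So does the middle one, by (9) and the estimate
$$|\langle P_a\chi P_av,w\rangle|\le\rho\|P_av\|\|P_a^*w\|\qquad(a\in F).$$
Therefore $\|P_Fu\|=\|P_F\chi u\|\le C\rho\|u\|$. Together with (11) this yields $\|P_0u\|\le(1.1+C\rho)\|u\|$. For small $\rho$ this contradicts (10). ∎

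### 4.2 An upper bound

We use the Berger–Shaw theorem [1]. It states that a hyponormal operator $H$ with a rationally cyclic vector satisfies
$$\operatorname{tr}(H^*H-HH^*)\le\pi^{-1}\operatorname{area}(\operatorname{spec}H).$$

**Proof of Theorem 1.3.** By scaling, assume $\|A\|\le1$. Fix $0<\eta\le1/10$. For each $z_0\in\mathbb C$ we construct a finite matrix $B_{z_0}$, of norm at most $3$ and bandwidth at most $C\eta^{-3}\log(1/\eta)$, such that
$$\mu_{B_{z_0}}\ge\mu_A-7\eta\quad\text{on }\mathbb C,\qquad\mu_{B_{z_0}}(z_0)\le\mu_A(z_0)+C\eta.\tag{12}$$

This suffices. Let $B$ be the direct sum of these matrices over a countable dense set of points $z_0$. By Lipschitz continuity, $\Delta(A,B)\le C\eta$. Now choose $\eta$ to be a large constant multiple of $(\log d/d)^{1/3}$. If this exceeds $1/10$, take $B=0$ instead.

For $z_0\in\operatorname{spec}A$, the $1\times1$ matrix $(z_0)$ satisfies (12). Otherwise, fix a unit vector $x$ with
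$$\tau:=\|(A-z_0)x\|\le\mu_A(z_0)+\eta.$$

**Step 1: A normal operator.** Let $\Omega_0$ be the union of the closed squares of the grid $\eta(\mathbb Z+i\mathbb Z)$ that meet $\{\mu_A\le\eta\}$. Its boundary $\Gamma$ surrounds $\operatorname{spec}A$ and consists of at most $C\eta^{-2}$ edges, on which $\mu_A>\eta$. Let $\Omega$ be the closed $\eta$-neighbourhood of $\Omega_0$. On $\Omega$ we have $\mu_A\le4\eta$ and $|z|\le2$. In particular,
$$\operatorname{dist}(z,\Omega)\ge\mu_A(z)-4\eta\qquad(z\in\mathbb C).\tag{13}$$

Let $N$ be multiplication by $z$ on $L^2(\Omega)$. Let $\mathcal R\subset L^2(\Omega)$ be the closure of the rational functions with poles off $\Omega$. With respect to $\mathcal R\oplus\mathcal R^\perp$,
$$N=\begin{pmatrix}N_1&Z\\0&N_2\end{pmatrix}.$$
The resolvents of $N$ at points off $\Omega$ also leave $\mathcal R$ invariant. Hence $\mu_{N_1},\mu_{N_2}\ge\operatorname{dist}(\cdot,\Omega)$.

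The constant function is rationally cyclic for $N_1$, and $N_1^*N_1-N_1N_1^*=ZZ^*$. The Berger–Shaw theorem gives $\|Z\|_{\rm HS}^2\le4$. So $Z$ is within $\eta$ of an operator of rank at most $4\eta^{-2}$.

**Step 2: Coupling to $A$.** For rational $f\in\mathcal R$ with poles off $\Omega$, put $Wf:=\eta^{-1}f(A)x$. Cauchy's formula gives $\|Wf\|\le C\eta^{-3}\max_\Gamma|f|$.

The disc of radius $\eta$ about the midpoint of any edge of $\Gamma$ lies in $\Omega$, and every $f\in\mathcal R$ is holomorphic in the open disc. If $f$ vanishes to order $k\ge0$ at the midpoint, its Taylor coefficients $f_j$ satisfy $|f_j|\le\sqrt{j+1}\,\eta^{-j-1}\|f\|$. On the edge, therefore,
$$|f|\le C\eta^{-1}(2/3)^k\|f\|.$$
With $k=0$ we see that $W$ extends boundedly to $\mathcal R$, and $WN_1=AW$. With $k=\lceil C\log(1/\eta)\rceil$ we see that $W$ has norm at most $\eta$ on a subspace of codimension $r\le C\eta^{-2}\log(1/\eta)$.

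Put $\Theta:=(I+W^*W)^{-1/2}$. The map $Uf:=(W\Theta f,\Theta f)$ is unitary from $\mathcal R$ onto the graph of $W$. This graph is invariant under $A\oplus N_1$ and under its resolvents at points off $\Omega$. Define
$$B_0:=U^*(A\oplus N_1)U=\Theta W^*AW\Theta+\Theta N_1\Theta,\qquad B_1:=B_0\oplus N_2.$$
Then $\|B_1\|\le2$, and (13) gives $\mu_{B_1}\ge\mu_A-4\eta$ everywhere.

Let $\xi:=U^*(x/\eta,1)$. The quotient $\|(B_1-z_0)\xi\|^2/\|\xi\|^2$ is a convex combination of $\tau^2$ and the mean of $|z-z_0|^2$ over $\Omega$. The weight $w$ of the latter is at most $4\pi\eta^2$, and $|z-z_0|\le\tau+3$ on $\Omega$. Hence
$$\|(B_1-z_0)\xi\|\le(\tau+3\sqrt w)\|\xi\|\le(\mu_A(z_0)+C\eta)\|\xi\|.\tag{14}$$

**Step 3: Band form.** Let $\Pi$ be the spectral projection of $W^*W$ for $[0,\eta^2]$. By Step 2, $I-\Pi$ has rank at most $r$. Moreover $\|W\Theta\Pi\|\le\eta$ and $\|(\Theta-I)\Pi\|\le\eta^2/2$. Thus
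$$\|\Pi(B_0-N_1)\Pi\|\le3\eta^2\le\eta,$$
so $B_0-N_1$ is within $\eta$ of an operator of rank at most $2r$.

Let $D$ be multiplication on $L^2(\Omega)$ by a grid point nearest to $z$. Then $\|N-D\|\le\eta$. Altogether,
$$\|B_1-(D+F)\|\le3\eta\qquad\text{for some }F\text{ with }\operatorname{rank}F\le C\eta^{-2}\log(1/\eta).$$

The imaginary part of $D$ has at most $C/\eta$ distinct eigenvalues. Apply Lemma 2.3, with $V_0$ spanned by $\xi$ and the ranges of $F$ and $F^*$. Put $B_{z_0}:=(D+F)|_V$. This matrix has the required norm and bandwidth. It satisfies the first part of (12) because $V$ is reducing, and the second by (14). ∎

## 5 Applications

### 5.1 Matrices with a wide band

**Proof of Theorem 1.2(a).** Put $m:=\lceil36b/c_0\rceil$. Let $T\in\mathrm{BT}_b$. If $\Delta(A^{(m)},T)\le1$, then $\|T\|\le36$ by (3), and Proposition 4.2 applies. Hence $E_b(A^{(m)})\ge c_0m^{-3}$.

For the bandwidth, apply Lemma 2.3 to $D\oplus0$, with $V_0$ spanned by $(Dg,0)$ and the last unit vector. The space $V$ is the whole space, because the $\lambda_a$ are distinct and $Dg$ has no zero entry. So $A^{(m)}$ has bandwidth less than $4(m+1)$ in a suitable orthonormal basis. The matrix $A^{(m)}/8$ in this basis has all the required properties. ∎

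### 5.2 A band-dominated operator

**Proof of Theorem 1.2(b).** Put $s_k:=1/(500k^2)$. Let $A$ be zero on the negative half-axis. On the other half-axis, let it be block diagonal with the blocks
$$k^{-1}I+s_kA^{(2^k)},\qquad k=1,2,\dots.$$
The norms of the blocks tend to zero, so $A$ is compact. Also $\|A\|\le2$.

Let $|z-1/k|\le100s_k$. The $k$th block has the eigenvalue $1/k$, so its function $\mu$ is at most $100s_k$ at $z$. For $j\ne k$ and $i:=\min(j,k)$, the function of the $j$th block is at least
$$\frac1{2i^2}-108s_i\ge100s_k$$
at $z$. The zero part contributes $|z|\ge100s_k$. Therefore
$$\mu_A(1/k+s_kz)=s_k\,\mu_{A^{(2^k)}}(z)\qquad(|z|\le100).$$

Now let $B\in\mathrm{BT}_b$ with $\Delta(A,B)\le1$. By (3), the operator $T:=(B-k^{-1}I)/s_k$ has norm at most $13/s_k$. Choose the least $k$ with $13b/s_k\le c_02^k$. Then $k\le C\log b$ and $2^k\le Cb(\log b)^2$. Proposition 4.2 gives
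$$\Delta(A,B)\ge c_0s_k8^{-k}\ge cb^{-3}(\log b)^{-8}.$$
For $\Delta(A,B)>1$ the same bound holds trivially. ∎

In particular, no band operator has the pseudospectra of this band-dominated operator.

Theorems 1.2(a) and 1.3 together show that, for $b\ge2$,
$$cb^{-3}\ \le\ \sup\{E_b(A):A\text{ band-dominated},\ \|A\|\le1\}\ \le\ C\Big(\frac{\log b}{b}\Big)^{1/3}.$$
Approximation in norm, as in step $(i)$, has no uniform rate at all, since the shift by $2b$ places has distance one from $\mathrm{BT}_b$. So step $(i)$ can in principle be improved to a uniform polynomial rate, but not to one faster than $b^{-3}$. We do not know the optimal exponent.
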